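# The Exact Queue Structure of Optimal Transmission Policies in Network-coded Two-way Relay Channels with Costly Overflow

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far the queue-threshold results of Ding, Sadeghi and Kennedy for network-coded two-way relay channels (NC-TWRC) can be strengthened. We keep their discounted Markov decision process (MDP) and their lower bound on the overflow cost. In every channel state, with ties broken by a fixed rule, the optimal threshold of each queue is N-shaped in the other queue: it weakly rises, falls and rises again. Five lattice paths and two inequalities describe the pair of thresholds. Conversely, every such pair is uniquely optimal in some channel state, for suitable Markov channels, light traffic and a discount factor near one. For buffers of length $L$, there are $(16/81+o(1))L^3 4^L$ such pairs, and almost none is monotonic in both queues. We also find the exact costs and discount factors that guarantee monotonicity in both queues for all buffers, traffic and channels, and we refute an earlier condition for equiprobable traffic.

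**Index Terms**—dynamic programming, lattice paths, $L^\natural$-convexity, Markov decision process, network coding, threshold policy.

## I. Introduction

Network coding [1] lets a relay serve two opposite flows with one transmission, by broadcasting the XOR of a symbol from each. When arrivals are random, the relay must decide how long a symbol should wait for a partner. Without fading, Hsu et al. [2] showed that the relay should code whenever it can, and otherwise forward a symbol once its queue reaches a threshold. Mohapatra et al. [3] obtained a threshold rule in a related model.

With fading, a coding opportunity may be worth declining, and each threshold depends on the other queue and on both channels. Ding, Sadeghi and Kennedy [4] studied this dependence in order to reduce the cost of dynamic programming (DP). They showed that a large overflow cost makes each action nondecreasing in its own queue [4, Theorem 4.12]. They also stated that the action is nondecreasing in both queues under equiprobable traffic and a bound on the discount factor [4, Corollary 4.14], and suggested searching over monotonic thresholds in that case.

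However, such results only bound the set of optimal policies from outside. They do not say whether more structure remains to be found. A counterexample, like those of Sayedana and Mahajan [5] for energy harvesting transmitters, excludes one property at a time. To show that a structural theorem cannot be improved, one must realize every policy that it allows.

The aim of this paper is to do so for the queue states of the NC-TWRC. Under the overflow condition of [4], the main results are:

- In each channel state, the optimal policy with a fixed tie-breaking rule is described by a system of five lattice paths, called a *skeleton* (Theorem 4.8).
- Every skeleton describes the unique optimal actions in some channel state of some instance (Theorem 4.9). The instance has light traffic, a discount factor near one and nearly deterministic Markov channels. We also count the skeletons (Corollary 4.10).
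- We give a necessary and sufficient condition on the costs and the discount factor for monotonicity in both queues to hold for all buffers, traffic and channels (Theorem 4.11). Corollary 4.14 of [4] is false (Example 4.12), and imposing monotonicity can cost a factor approaching $\sqrt2$ from some initial state (Proposition 4.13).

Two of our tools are known. Deriving switching curves from second-order inequalities goes back at least to Hajek [6], and the preservation of two-dimensional $L^\natural$-convexity under infimal convolution follows from Murota's theory [7]; see also Chen, Hu and He [8]. Computing aggregate demand by superposing diagrams in price space is an idea used by Baldwin and Klemperer [9], and is related to the honeycomb overlays of Knutson and Tao [10]. Our contribution is the exact description, including its two global inequalities, and the construction that attains it.

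Sections II and III give the system and its MDP. Section IV states the results, and the longer proofs are in the appendices.

## II. System

### A. The buffered NC-TWRC

The system is that of [4]. Queue $i\in\{1,2\}$ at the relay stores the symbols of user $i$. They leave through channel $-i$, where $-i$ denotes the other index. In each epoch the relay idles, forwards one symbol, or broadcasts the XOR of one symbol from each queue.

### B. Assumptions

**A1** (traffic) The arrivals $f_i\in\{0,1\}$ are independent across queues and epochs, with $\Pr(f_i=1)=p_i$.

**A2** (buffers) Queue $i$ retains at most $L_i\ge1$ symbols after a decision. An excess symbol is lost.

**A3** (channels) The channel states $g_1,g_2$ are finite Markov chains, independent of each other and of the traffic. Each state has an error probability $P_e(g_i)\in[0,1/2]$.

**A4** (information) The relay observes both queues and both channel states before acting.

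An instance is *regular* if $0<p_i<1$, all channel transition probabilities are positive, and the states of each channel have distinct error probabilities in $(0,1/2)$. Under BPSK, such states correspond to distinct SNR levels.

## III. Markov Decision Process Formulation

### A. State and Action

The state is $(\mathbf b,\mathbf g)$, where $\mathbf g=(g_1,g_2)$ and the occupancies $\mathbf b$ lie in
$$\mathcal B=\{0,\dots,L_1+1\}\times\{0,\dots,L_2+1\}.$$
The action $\mathbf a\in\mathcal A=\{0,1\}^2$ lists the departures, and $b_i'=\min\{[b_i-a_i]^+,L_i\}+f_i$. We abbreviate the actions as $00,10,01,11$. We write $\mathbf e_1,\mathbf e_2$ for the unit vectors and $\mathbf 1=\mathbf e_1+\mathbf e_2$.

### B. Immediate Cost

Each retained symbol costs $\lambda$, and each lost symbol costs $\xi_o$. Power and errors cost
$$\varphi_{\mathbf c}(\mathbf a)=\tau\max\{a_1,a_2\}+\mathbf c\cdot\mathbf a,\qquad c_i=c_i(\mathbf g)=\eta P_e(g_{-i}).$$
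Throughout, $\tau>\lambda>0$, $\eta>0$, and the hypothesis of [4, Theorem 4.12] holds:
$$\xi_o\ge 2\lambda+\eta+\tau. \tag{1}$$

Call $\mathbf a$ *feasible* at $\mathbf b$ if
$$\mathbf b-\mathbf a\in\mathcal Y=\{0,\dots,L_1\}\times\{0,\dots,L_2\}.$$
Serving an empty queue gains nothing. Sending a symbol that would overflow leaves the next state unchanged and costs at most $\tau+\eta/2<\xi_o$. We therefore consider only feasible actions.

### C. Objective and Dynamic Programming

The objective is the expected total cost with discount factor $\beta\in(0,1)$. Its minimum $V$ is the unique solution of
$$W(\mathbf y,\mathbf g)=\lambda(y_1+y_2)+\beta\,\mathbb E[V(\mathbf y+\mathbf f,\mathbf g')\mid\mathbf g],\qquad \mathbf y\in\mathcal Y, \tag{2}$$
$$V(\mathbf b,\mathbf g)=\min_{\mathbf a\text{ feasible}}\{\varphi_{\mathbf c(\mathbf g)}(\mathbf a)+W(\mathbf b-\mathbf a,\mathbf g)\}. \tag{3}$$
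Iteration from $V=0$ converges, and the optimal actions are the minimizers in (3) [11]. Let $\theta^-$ and $\theta^+$ be the optimal policies that break ties by the smallest and the largest value of $a_1+2a_2$, respectively.

For fixed $\beta$, the DP operator is a $\beta$-contraction that depends continuously on the arrival, transition and error probabilities. Hence $V$ and $W$ are continuous in these parameters. In particular, a uniquely optimal action remains so under a small perturbation to a regular instance.

## IV. Structured Optimal Policies

We begin with the objects that describe a policy in one channel state.

**Definition 4.1 (Table).** A *table* is a map $\theta:\mathcal B\to\mathcal A$ with feasible values. It is *monotonic* if both components are nondecreasing in both $b_1$ and $b_2$. A deterministic stationary policy is monotonic if its table in every channel state is.

**Definition 4.2 (Skeleton).** A *skeleton* consists of points $A,B\in\mathcal Y$ and the five directed paths in $\mathcal Y$ listed in Table I, subject to
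$$\ell_{\rm n}\le\ell_{\rm s},\qquad \ell_{\rm e}\le\ell_{\rm w}. \tag{4}$$
A path may have no steps. A table $\theta$ *follows* the skeleton if each $\theta_i$ is nondecreasing in $b_i$, and
$$\theta(\mathbf y+\mathbf a)=\mathbf a \tag{5}$$
whenever $\mathbf y$ lies on a path and $\mathbf a$ is one of that path's two actions.

**Table I.** The five paths. The last column is used from Section IV-A on, with $r\ge0$ and $0\le t\le1$.

| Path | From | To | Allowed steps | Actions | Price edge |
|---|---|---|---|---|---|
| west | $(0,\ell_{\rm w})$ | $B$ | $\mathbf e_1,\ \mathbf 1$ | 00, 01 | $(-r,1)$ |
| north | $B$ | $(\ell_{\rm n},L_2)$ | $\mathbf e_2,\ \mathbf 1$ | 01, 11 | $(0,1+r)$ |
| middle | $B$ | $A$ | $\mathbf e_1,\ -\mathbf e_2$ | 00, 11 | $(t,1-t)$ |
| south | $(\ell_{\rm s},0)$ | $A$ | $\mathbf e_2,\ \mathbf 1$ | 00, 10 | $(1,-r)$ |
| east | $A$ | $(L_1,\ell_{\rm e})$ | $\mathbf e_1,\ \mathbf 1$ | 10, 11 | $(1+r,0)$ |

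Define the threshold $\phi_1(j)=\max\{b_1:\theta_1(b_1,j)=0\}$, and define $\phi_2$ symmetrically.

**Lemma 4.3.** At most one table follows a given skeleton, and a table follows at most one skeleton. Such a table is monotonic if and only if its skeleton has no diagonal step $\mathbf 1$.

*Proof:* By (5), $\phi_1(j)=x$ in each of the following cases.

- For $j\le A_2$: the point $(x,j)$ is on the south path. The action changes from 00 to 10 at the threshold.
- For $A_2<j\le B_2$: the middle path has the step $(x,j)\to(x,j-1)$. The action changes from 00 to 11.
- For $j>B_2$: the point $(x,j-1)$ is on the north path. The action changes from 01 to 11.

So the skeleton determines $\phi_1$ and, by symmetry, $\phi_2$. Conversely, the change of action identifies the case. The table thus determines the south, middle and north paths, and by symmetry the other two. Finally, a table is monotonic exactly when both thresholds are nonincreasing, and a threshold increases exactly at a diagonal step. ∎

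The proof exhibits the N-shape. The threshold $\phi_1$ rises from $\ell_{\rm s}$ to $A_1$ in increments of 0 or 1, falls to $B_1$, and rises in increments of 0 or 1 to $\ell_{\rm n}$. By (4), it ends no higher than it starts. The falling parts of the two thresholds come from the same path. Fig. 1 gives an example.

```
b2=5   01  01  01  11  11  11
b2=4   01  01  11  11  11  11
b2=3   01  00  00  11  11  11
b2=2   00  00  00  11  11  10
b2=1   00  00  00  00  10  10
b2=0   00  00  00  10  10  10
  b1=   0   1   2   3   4   5
```

*Fig. 1. A table that follows a skeleton with $L_1=L_2=4$, $A=(3,1)$ and $B=(1,3)$. Its thresholds are $\phi_1=(2,3,2,2,1,2)$ and $\phi_2=(2,3,3,1,1,2)$.*

### A. Structured Properties of Dynamic Programming

Write $\Delta_{\mathbf d}F(\mathbf y)=F(\mathbf y)-F(\mathbf y-\mathbf d)$ and $\Delta_i=\Delta_{\mathbf e_i}$. Call $\mathbf d$ *exchangeable* for $(\mathbf y,\mathbf y')$ if
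$$F(\mathbf y-\mathbf d)+F(\mathbf y'+\mathbf d)\le F(\mathbf y)+F(\mathbf y'),$$
with all four points in the domain of $F$.

**Definition 4.4 (Class $\mathcal H$).** Let $F$ be a real function on a rectangle in $\mathbb Z^2$ with at least two points per side. Then $F\in\mathcal H$ if:

- **(H1)** $\mathbf e_1$ is exchangeable when $\mathbf y-\mathbf y'=(1,-1)$, and $\mathbf 1$ is exchangeable when $\mathbf y-\mathbf y'\in\{(2,1),(1,2)\}$;
- **(H2)** $\Delta_iF(\mathbf y)-\Delta_iF(\mathbf y')\le\tau$ whenever $y_i=y_i'$, for $i=1,2$.

Condition (H1) is $L^\natural$-convexity in two variables. Condition (H2) says that the entire opposite queue can save a symbol at most one transmission. It is the source of (4).

**Lemma 4.5.** Let $F\in\mathcal H$, and let $\mathbf y,\mathbf y'$ be in its domain.

(a) If $y_i>y_i'$, then $\mathbf 1$ is exchangeable when $y_{-i}>y'_{-i}$, and $\mathbf e_i$ is exchangeable otherwise.

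(b) If $y_1-y_2>y_1'-y_2'$, then $\mathbf e_1$ or $-\mathbf e_2$ is exchangeable.

(c) If $y_i>y_i'$, then $F(\mathbf y-\mathbf e_i)+F(\mathbf y'+\mathbf e_i)\le F(\mathbf y)+F(\mathbf y')+\tau$.

**Proposition 4.6.** For every $\mathbf g$, both $V(\cdot,\mathbf g)$ and $W(\cdot,\mathbf g)$ belong to $\mathcal H$.

Appendix A proves both statements.

We next pass to prices, scaling the costs so that $\tau=1$. Put $\psi(\mathbf a)=\max\{a_1,a_2\}$. The *demand* of a function $F$ at price $\mathbf q\in\mathbb R^2$ is
$$D_F(\mathbf q)=\arg\min_{\mathbf y}\{F(\mathbf y)-\mathbf q\cdot\mathbf y\}.$$
Comparing the four actions gives
$$\begin{aligned}
00\in D_\psi(\mathbf q)&\iff q_1\le1,\ q_2\le1,\ q_1+q_2\le1,\\
11\in D_\psi(\mathbf q)&\iff q_1\ge0,\ q_2\ge0,\ q_1+q_2\ge1,\\
10\in D_\psi(\mathbf q)&\iff q_1\ge1,\ q_2\le0,\\
01\in D_\psi(\mathbf q)&\iff q_1\le0,\ q_2\ge1.
\end{aligned} \tag{6}$$
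These regions meet along the five price edges of Table I, which form a tree. On each edge, both listed actions are demanded.

**Lemma 4.7.** Let $F:\mathcal Y\to\mathbb R$, $\mathbf y\in D_F(\mathbf q)$, $\mathbf a\in D_\psi(\mathbf q)$ and $\mathbf b=\mathbf y+\mathbf a$. Then $\mathbf a$ minimizes $\psi(\mathbf a')+F(\mathbf b-\mathbf a')$ over feasible $\mathbf a'$. It is the only minimizer if $D_F(\mathbf q)=\{\mathbf y\}$.

*Proof:* Up to the constant $\mathbf q\cdot\mathbf b$, the objective equals
$$[\psi(\mathbf a')-\mathbf q\cdot\mathbf a']+[F(\mathbf b-\mathbf a')-\mathbf q\cdot(\mathbf b-\mathbf a')].$$
The choice $\mathbf a'=\mathbf a$ minimizes both brackets. If $D_F(\mathbf q)=\{\mathbf y\}$, no other choice minimizes the second. ∎

### B. N-shaped Policies in Queue States

**Theorem 4.8.** In every instance satisfying (1), and in every channel state $\mathbf g$, each of the tables $\theta^-(\cdot,\mathbf g)$ and $\theta^+(\cdot,\mathbf g)$ follows a skeleton.

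Appendix B gives the proof. Our main result is the converse.

**Theorem 4.9.** Let $L_1,L_2\ge1$, and let any skeleton be given. There is a regular instance satisfying (1) such that:

(a) $\tau=1$, $\eta=12$, $\xi_o=15$ and $p_1=p_2$;

(b) each channel has at most $L_1+L_2+2$ states;

(c) in some channel state, the optimal action is unique at every $\mathbf b$, and the optimal table follows the given skeleton.

The channels, the arrival rate, $\lambda$ and $\beta$ depend on the skeleton.

The proof, in Appendix C, encodes the skeleton in future channel states. A future epoch that is useful to only one queue produces a horizontal or vertical step. An epoch that is useful to both produces a diagonal step together with a step of the middle path. The inequalities (4) say exactly that the middle path has enough steps for this pairing.

Thus Theorem 4.8 cannot be improved. If a property of individual tables holds for some optimal policy in every instance satisfying (1), then it holds for every table that follows a skeleton.

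**Corollary 4.10.** Let $L_1=L_2=L$. Let $N(L)$ be the number of tables that are uniquely optimal in some channel state of some instance satisfying (1). With $S(n,j)=\sum_{i=0}^{j}\binom ni$,
$$N(L)=\sum_{h,k=0}^{L}\binom{h+k}{h}(L-h+1)(L-k+1)\,S(L-k,h)\,S(L-h,k). \tag{7}$$
As $L\to\infty$, $N(L)=(16/81+o(1))L^3 4^L$. The fraction of these tables that are monotonic is $O(L^{-7/2})$.

Appendix D gives the proof.

Hence $2L+3\log_2L+O(1)$ bits are necessary and sufficient to index an optimal table. For comparison, [4, Theorem 4.12] allows $(L+1)^{2L+4}$ tables. There are $\binom{2L+2}{L}^2=16^{L-o(L)}$ monotonic tables, so that class is exponentially larger than the attainable one and still omits almost all of it.

### C. Monotonic Policies in Both Queue States

By Lemma 4.3, monotonicity is the absence of diagonal steps. The next theorem identifies when the costs and discount factor alone exclude them.

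**Theorem 4.11.** Fix unit costs satisfying (1) and $\beta\in(0,1)$. A monotonic optimal policy exists for all buffer lengths, arrival rates and channels if and only if
$$\eta\le2\lambda\qquad\text{or}\qquad\beta\le\frac{2(\tau-\lambda)}{2\tau+\eta}. \tag{8}$$
If (8) fails, there is a regular counterexample with $L_1=L_2=1$ and two-state i.i.d. channels. For given rates with $p=\max\{p_1,p_2\}$, the condition $\beta\le2(\tau-\lambda)/(2\tau+p\eta)$ is sufficient.

Appendix E gives the proof.

Corollary 4.14 of [4] asserts monotonicity under (1) when $p_1=p_2=1/2$ and $\beta\le2(\tau-\lambda)/(\tau+\eta)$. The last part of Theorem 4.11 is a valid replacement, and one is needed.

**Example 4.12.** Take the traffic, costs and discount factor of [4, Fig. 10]:
$$p_1=p_2=\tfrac12,\quad\lambda=0.05,\quad\tau=\eta=1,\quad\xi_o=4,\quad\beta=0.95.$$
They satisfy the hypotheses of that corollary. For $L_1=L_2=1$ and suitable two-state i.i.d. channels, there is a channel state in which the unique optimal action is 11 at $\mathbf b=(1,1)$ and 10 at $\mathbf b=(2,1)$. So $a_2$ decreases in $b_1$.

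**Proposition 4.13.** For each $\varepsilon>0$, there is a regular instance satisfying (1), with unit buffers and two-state i.i.d. channels, in which every monotonic policy costs at least $\sqrt2-\varepsilon$ times the optimum from some initial state.

Appendix F verifies the example and proves the proposition.

## V. Conclusion

Under the overflow condition of [4], the tables that can be uniquely optimal in the NC-TWRC are exactly those that follow a skeleton. Restricting a policy search to these tables never loses optimality, and no smaller class of tables has this guarantee. Restricting it to monotonic tables is safe for all buffers, traffic and channels exactly under (8).

The characterization concerns one channel state at a time and ranges over all instances. It does not determine how tables in different channel states are related, or which skeletons occur for a prescribed traffic rate or fading model.

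## Appendix A

*Proof of Lemma 4.5:* Exchangeability of $\mathbf d$ means $\Delta_{\mathbf d}F(\mathbf y'+\mathbf d)\le\Delta_{\mathbf d}F(\mathbf y)$. By (H1), $\Delta_{\mathbf 1}F$ is nondecreasing in both coordinates. This proves the first case of (a).

Rearranging (H1) also shows that $\Delta_1F$ is nondecreasing along $-\mathbf e_2$ and along $\mathbf 1$. It is then nondecreasing along $\mathbf e_1=\mathbf 1-\mathbf e_2$, because one order of these two moves stays in the rectangle.

Suppose $y_1>y_1'$ and $y_1-y_2>y_1'-y_2'$. Then $\mathbf y$ is reached from $\mathbf y'+\mathbf e_1$ by moves in $\{\mathbf e_1,\mathbf 1\}$ or by moves in $\{\mathbf e_1,-\mathbf e_2\}$. So $\mathbf e_1$ is exchangeable. This statement and its mirror image give the rest of (a).

For (b), use $\mathbf e_1$ if $y_1>y_1'$. Otherwise $y_2'>y_2$, so the mirror statement makes $\mathbf e_2$ exchangeable for $(\mathbf y',\mathbf y)$. Equivalently, $-\mathbf e_2$ is exchangeable for $(\mathbf y,\mathbf y')$.

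For (c) with $i=1$, we have
$$\Delta_1F(\mathbf y'+\mathbf e_1)\le\Delta_1F(y_1,y_2')\le\Delta_1F(\mathbf y)+\tau.$$
The case $i=2$ is symmetric. ∎

*Proof of Proposition 4.6:* Let $F,G\in\mathcal H$, and put $H(\mathbf b)=\min_{\mathbf y+\mathbf z=\mathbf b}\{F(\mathbf y)+G(\mathbf z)\}$. We show that $H\in\mathcal H$. Take optimal splits $\mathbf b=\mathbf y+\mathbf z$ and $\mathbf b'=\mathbf y'+\mathbf z'$. A vector exchangeable for $(\mathbf y,\mathbf y')$ or for $(\mathbf z,\mathbf z')$ is exchangeable for $(\mathbf b,\mathbf b')$.

- If $\mathbf b-\mathbf b'=(1,-1)$, Lemma 4.5(b) applies to one of the two pairs. Exchanging $\mathbf e_1$ or $-\mathbf e_2$ gives the same two points, as (H1) requires.
- If $\mathbf b-\mathbf b'=(2,1)$, Lemma 4.5(a) applies to one pair with $i=1$. Exchanging $\mathbf e_1$ or $\mathbf 1$ again gives the same two points. The case $(1,2)$ is symmetric.
- If $b_i=b_i'+1$, Lemma 4.5(c) applies to one pair. It yields $\Delta_iH(\mathbf b'+\mathbf e_i)\le\Delta_iH(\mathbf b)+\tau$, which is (H2).

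Since $\varphi_{\mathbf c}\in\mathcal H$ on $\mathcal A$, step (3) preserves $\mathcal H$. So does step (2), which consists of translation, restriction, averaging, multiplication by $\beta$ and addition of a linear function. Start from $V=0$ and pass to the limit. ∎

## Appendix B

*Proof of Theorem 4.8:* Take $\tau=1$ and fix $\mathbf g$. For a small $\varepsilon\ne0$, put
$$F(\mathbf y)=W(\mathbf y,\mathbf g)-\mathbf c(\mathbf g)\cdot\mathbf y-\varepsilon(y_1+2y_2).$$
Then $F\in\mathcal H$, and $\psi(\mathbf a)+F(\mathbf b-\mathbf a)$ has a unique minimizer $\theta(\mathbf b)$ for every $\mathbf b$. The table $\theta$ is $\theta^-(\cdot,\mathbf g)$ if $\varepsilon>0$, and $\theta^+(\cdot,\mathbf g)$ if $\varepsilon<0$.

*Monotonicity in the own queue.* Suppose $\mathbf a=\theta(\mathbf b)$ and $\mathbf a'=\theta(\mathbf b+\mathbf e_i)$ have $a_i>a_i'$. Put $\mathbf y=\mathbf b-\mathbf a$ and $\mathbf y'=\mathbf b+\mathbf e_i-\mathbf a'$, so that $\mathbf y'-\mathbf y=\mathbf e_i+\mathbf a-\mathbf a'$.

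By Lemma 4.5(a), the same $\mathbf d\in\{\mathbf e_i,\mathbf 1\}$ is exchangeable for $(\mathbf a,\mathbf a')$ under $\psi$ and for $(\mathbf y',\mathbf y)$ under $F$. Using $\mathbf a-\mathbf d$ at $\mathbf b$ and $\mathbf a'+\mathbf d$ at $\mathbf b+\mathbf e_i$ then costs no more in total. This contradicts uniqueness.

*The paths.* Let $\mathbf y\in D_F(\mathbf q)$, and move the price in a direction $\mathbf v$. Unless $\mathbf y$ maximizes $\mathbf v\cdot\mathbf y$ on $\mathcal Y$, there is a last price at which it is demanded. By finiteness, some $\mathbf y'$ with $\mathbf v\cdot\mathbf y'>\mathbf v\cdot\mathbf y$ is also demanded there. An exchange between two demanded points gives two demanded points. So Lemma 4.5(a) and (b) supply a neighbor of $\mathbf y$ that is demanded at this price:

- for $\mathbf v=\mathbf e_i$, one of $\mathbf y+\mathbf e_i$ and $\mathbf y+\mathbf 1$;
- for $\mathbf v=-\mathbf e_i$, one of $\mathbf y-\mathbf e_i$ and $\mathbf y-\mathbf 1$;
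- for $\mathbf v=(1,-1)$, one of $\mathbf y+\mathbf e_1$ and $\mathbf y-\mathbf e_2$.

Each such step increases $\mathbf v\cdot\mathbf y$, so repetition terminates.

Choose $B\in D_F(0,1)$ and use the direction $(1,-1)$ until the current point is demanded at $(1,0)$. Call this point $A$. The points visited form the middle path. From $A$ at price $(1,0)$, the directions $\mathbf e_1$ and $-\mathbf e_2$ give the east path and the reversed south path. From $B$ at price $(0,1)$, the directions $\mathbf e_2$ and $-\mathbf e_1$ give the north path and the reversed west path. Every path point is demanded somewhere on its price edge, so Lemma 4.7 gives (5).

*The inequalities (4).* Suppose $\ell_{\rm n}>\ell_{\rm s}$, and put $\mathbf y=(\ell_{\rm n},L_2)$ and $\mathbf y'=(\ell_{\rm s},0)$. At $\mathbf y'+\mathbf e_1$, action 10 strictly beats the feasible action 00. At $\mathbf y+\mathbf e_2$, action 01 strictly beats the feasible action 11. Hence
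$$F(\mathbf y'+\mathbf e_1)>F(\mathbf y')+1,\qquad F(\mathbf y-\mathbf e_1)>F(\mathbf y).$$
Their sum contradicts Lemma 4.5(c). The other inequality is symmetric. ∎

## Appendix C

*Proof of Theorem 4.9:* We build a list of future transmission opportunities, called *slots*, and then turn it into channels.

*Step 1: markers and pairing.* Let $\mathcal T\subset[-1,2]^2$ be the tree of price edges, with each of its four rays cut at $r=1$. Orient every edge like its path, with $(0,1)$ in the role of $B$ and $(1,0)$ in the role of $A$. Give each step of the skeleton a *marker* in the relative interior of its edge. The markers are distinct and appear in the order of the steps.

Each unmarked $\mathbf q\in\mathcal T$ now corresponds to a skeleton point $\mathbf y(\mathbf q)$. This point changes by the relevant step when $\mathbf q$ crosses a marker.

By (4), the number of diagonal steps on the south and north paths is
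$$(A_1-\ell_{\rm s})+(\ell_{\rm n}-B_1)\le A_1-B_1.$$
We can therefore pair them with distinct horizontal steps of the middle path. Likewise, the west and east paths have
$$(B_2-\ell_{\rm w})+(\ell_{\rm e}-A_2)\le B_2-A_2$$
diagonal steps. We pair them with distinct vertical steps of the middle path.

*Step 2: slots.* A slot with *offset* $\mathbf z$ has cost $\psi(\mathbf a)+\mathbf z\cdot\mathbf a$, and hence demand $D_\psi(\mathbf q-\mathbf z)$. We create one slot for each unpaired step and one for each pair.

For an unpaired horizontal step with marker $\mathbf m$, take $\mathbf z=(m_1-1,3)$. By (6), its demand on $\mathcal T$ is 00 when $q_1<m_1$ and 10 when $q_1>m_1$. Since $m_1\notin\{0,1\}$, the line $q_1=m_1$ meets $\mathcal T$ only at $\mathbf m$. For an unpaired vertical step, take $\mathbf z=(3,m_2-1)$. In either case, the demand changes only at the marker, and it changes by the given step.

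For a pair, let $r,t\in(0,1)$ be the parameters of its ray marker and its middle marker. Take the offset in Table II.

**Table II.** Demands of paired slots on the five edges. An arrow shows the change at the slot's marker, along the orientation of the edge.

| Diagonal step on | Offset $\mathbf z$ | west | north | middle | south | east |
|---|---|---|---|---|---|---|
| east | $(r+t,\,-t)$ | 01 | 01 | 01→00 | 00 | 00→11 |
| south | $(t,\,-r-t)$ | 01 | 01 | 01→11 | 00→11 | 11 |
| north | $(t-1,\,1+r-t)$ | 00 | 00→11 | 00→10 | 10 | 10 |
| west | $(t-1-r,\,1-t)$ | 00→11 | 11 | 11→10 | 10 | 10 |

To check the entries, let $s\in[0,1]$ be the parameter of $\mathbf q$ on its edge. For the first two rows, $\mathbf q-\mathbf z$ is as follows.

| Edge | First row | Second row |
|---|---|---|
| west | $(-s-r-t,\ 1+t)$ | $(-s-t,\ 1+r+t)$ |
| north | $(-r-t,\ 1+s+t)$ | $(-t,\ 1+s+r+t)$ |
| middle | $(s-r-t,\ 1-s+t)$ | $(s-t,\ 1-s+r+t)$ |
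| south | $(1-r-t,\ t-s)$ | $(1-t,\ r+t-s)$ |
| east | $(1+s-r-t,\ t)$ | $(1+s-t,\ r+t)$ |

Substitution in (6) gives the stated demands, with strict inequalities except at the two markers. The last two rows of Table II follow by interchanging the queues and replacing $t$ by $1-t$.

Thus every slot has a unique demand at every unmarked $\mathbf q\in\mathcal T$, and the total demand has the same jumps as $\mathbf y(\mathbf q)$. Their difference is constant because $\mathcal T$ is connected. At the west end $(-1,1)$, both have first coordinate zero. At the south end $(1,-1)$, both have second coordinate zero. So the total demand equals $\mathbf y(\mathbf q)$.

Let $\mathbf z^1,\dots,\mathbf z^n$ be the offsets. All their coordinates lie in $(-2,3]$. Each slot uses exactly one horizontal or vertical step, so $n\le L_1+L_2$.

*Step 3: the limiting cost.* For $\mathbf y\in\mathcal Y$, define
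$$F(\mathbf y)=\min\Big\{\sum_{k=1}^n\big[\psi(\mathbf a^k)+\mathbf z^k\cdot\mathbf a^k\big]+3(u_1+u_2)\Big\},$$
where the minimum is over $\mathbf a^k\in\mathcal A$ and $\mathbf u\in\mathbb Z_{\ge0}^2$ with $\sum_k\mathbf a^k+\mathbf u=\mathbf y$.

Fix an unmarked $\mathbf q\in\mathcal T$. After $\mathbf q\cdot\mathbf y$ is subtracted, the expression separates over the slots and $\mathbf u$. Each slot term is uniquely minimized by that slot's demand. The last term is uniquely minimized by $\mathbf u=\mathbf 0$, because $q_i\le2<3$. These choices sum to $\mathbf y(\mathbf q)\in\mathcal Y$, so $D_F(\mathbf q)=\{\mathbf y(\mathbf q)\}$.

By Lemma 4.7, every action prescribed by (5) is therefore the unique minimizer of $\psi(\mathbf a)+F(\mathbf b-\mathbf a)$ at its state $\mathbf b$.

*Step 4: the channels.* Take $\tau=1$, $\eta=12$, $\xi_o=15$ and $\lambda=5(1-\beta)$, with $\beta>4/5$. Then $\lambda<\tau$ and (1) holds. Begin with $p_1=p_2=0$. Each channel runs deterministically through the states $0,1,\dots,n+1$ and stays in the last one. Choose the error probabilities so that
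$$\mathbf c(0,0)=(2,2),\qquad \mathbf c(k,k)=\mathbf z^k+(2,2)\ \ (1\le k\le n),\qquad \mathbf c(n+1,n+1)=(5,5).$$
This is possible because each coordinate of $\mathbf c$ is set by a different channel. The error probabilities lie in $(0,5/12]$.

In the last state, holding a symbol forever costs $\lambda/(1-\beta)=5$, which is less than sending it. So $V=5(y_1+y_2)$ on $\mathcal Y$ in that state. Apply (2) and (3) backwards through the finitely many earlier states, and let $\beta\to1$, so that $\lambda\to0$. We obtain
$$W(\mathbf y,(0,0))\longrightarrow F(\mathbf y)+2(y_1+y_2).$$
Hence, at $\mathbf g=(0,0)$, the objective in (3) tends to $\psi(\mathbf a)+F(\mathbf b-\mathbf a)+2(b_1+b_2)$.

Fix $\beta<1$ so large that all actions prescribed by (5) are uniquely optimal. Now take $p_1=p_2$ small and positive, mix each transition matrix with a small multiple of the uniform one, and perturb the error probabilities to make them distinct. The instance is regular, and by continuity those actions remain uniquely optimal.

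By Theorem 4.8, the tables of $\theta^-$ and $\theta^+$ at $\mathbf g=(0,0)$ have each component nondecreasing in its own queue. Both satisfy (5), so both follow the given skeleton. They coincide by Lemma 4.3. Since $a_1+2a_2$ distinguishes the four actions, the optimal action is unique at every $\mathbf b$. ∎

## Appendix D

*Proof of Corollary 4.10:* By Lemma 4.3 and Theorems 4.8 and 4.9, $N(L)$ is the number of skeletons.

A middle path with $h$ horizontal and $k$ vertical steps has $\binom{h+k}{h}$ shapes. The south and north paths together have $L-k$ steps, and (4) says that at most $h$ of them are diagonal. There are $S(L-k,h)$ such sequences, and $L-k+1$ ways to divide one between the two paths. The west and east paths are counted symmetrically. The two divisions fix $A_2$ and $B_1$, and hence all positions. The paths stay in $\mathcal Y$, because $B_1\le\ell_{\rm n}\le\ell_{\rm s}\le A_1$ and $A_2\le\ell_{\rm e}\le\ell_{\rm w}\le B_2$. This proves (7).

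Put $\pi(n,j)=2^{-n}S(n,j)$. For each $m$, let $H$ be binomial with parameters $(m,1/2)$, and let $K=m-H$. Then
$$\frac{N(L)}{4^L}=\sum_{m=0}^{2L}\mathbb E\big[(L-H+1)(L-K+1)\,\pi(L-K,H)\,\pi(L-H,K);\ H,K\le L\big].$$
Suppose $m/(2L)\to x\in(0,1)$. Then $H/L$ and $K/L$ tend to $x$ in probability. Both factors $\pi$ tend to 1 if $x>1/3$, and to 0 if $x<1/3$. Bounded convergence gives
$$\frac{N(L)}{L^34^L}\longrightarrow2\int_{1/3}^1(1-x)^2\,dx=\frac{16}{81}.$$

The monotonic tables among these are counted by (7) without the factors $S$. Apply the identity $\sum_{h\le a,\,k\le b}\binom{h+k}{h}=\binom{a+b+2}{a+1}-1$ twice. It bounds their number by $\binom{2L+4}{L+2}=O(4^L/\sqrt L)$. ∎

## Appendix E

*Proof of Theorem 4.11, sufficiency:* In each case we show that the skeletons have no diagonal steps.

Let $\eta\le2\lambda$. If $W$ is nondecreasing, so is $V$ in (3). Indeed, given an action $\mathbf a$ at $\mathbf b$, use $\mathbf a-\mathbf e_i$ at $\mathbf b-\mathbf e_i$ if $a_i=1$, and use $\mathbf a$ otherwise. Value iteration therefore gives $\Delta_iW\ge\lambda$, a bound valid in every instance.

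Here $\lambda\ge c_i$, so 11 is at least as good as 10 whenever both are feasible. Thus $\theta^+$ uses 10 only when $b_2=0$, and its south and east paths lie in the row $y_2=0$. Symmetrically, its west and north paths lie in the column $y_1=0$.

Now let $\beta\le2(\tau-\lambda)/(2\tau+p\eta)$, which follows from the second condition in (8). We claim that $\Delta_iW\le\tau$. This holds at the first iteration. Assume it at some iteration, and let $\mathbf a$ be optimal at $\mathbf b-\mathbf e_i$. If $\mathbf a$ is feasible at $\mathbf b$, then $\Delta_iV(\mathbf b)\le\tau$. Otherwise $b_i=L_i+1$ and $a_i=0$, and using $\mathbf a+\mathbf e_i$ gives $\Delta_iV(\mathbf b)\le\tau+\eta/2$. In (2), this second case requires $f_i=1$. The next iterate therefore satisfies
$$\Delta_iW\le\lambda+\beta(\tau+p\eta/2)\le\tau.$$

By the claim, $\theta^-$ uses 10 only when $b_1=L_1+1$. Its south and east paths lie in the column $y_1=L_1$. Symmetrically, its west and north paths lie in the row $y_2=L_2$.

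*Necessity:* Take $L_1=L_2=1$. Give each channel a *usual* state and a *rare* state, and at first let it move to the usual state with probability one. Let $\bar{\mathbf c}$ be the error costs when both channels are usual, and $\hat{\mathbf c}$ those when both are rare. Then $W$ depends on neither $\mathbf g$ nor $\hat{\mathbf c}$.

Write $w_1,w_2,w_{12}$ for $W(1,0),W(0,1),W(1,1)$, each minus $W(0,0)$. Suppose that
$$w_{12}>\tau+\hat c_1+\hat c_2,\qquad w_{12}-w_1<\hat c_2<w_2. \tag{9}$$
These inequalities also give $w_1>\tau+\hat c_1$. When both channels are rare, the unique optimal action is then 11 at $(1,1)$ and 10 at $(2,1)$. This persists if each channel independently takes its rare state with a small positive probability in each epoch. So it suffices to arrange (9).

Assume (8) fails. First take $(p_1,p_2)=(1,0)$ and $\bar{\mathbf c}=(\eta/2,0)$. In the usual state,
$$V(2,1)=V(2,0)=\tau+\eta/2+W(1,0),\qquad V(1,0)\le W(1,0).$$
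By (2),
$$w_1\ge\lambda+\beta(\tau+\eta/2)>\tau,\qquad w_{12}-w_1=\lambda<\eta/2.$$
Move $(p_1,p_2)$ slightly into $(0,1)^2$ and $\bar{\mathbf c}$ slightly into $(0,\eta/2)^2$, keeping $w_1>\tau$ and $0<w_{12}-w_1<\eta/2$.

Put $\mu=w_1+w_2-w_{12}$. By (2),
$$\mu=\beta\,\mathbb E\big[V(\mathbf f+\mathbf e_1)+V(\mathbf f+\mathbf e_2)-V(\mathbf f)-V(\mathbf f+\mathbf 1)\big].$$
The four possible brackets are nonnegative by Proposition 4.6. Their sum is
$$V(2,0)+V(0,2)-V(0,0)-V(2,2)=\tau+\mu>0,$$
because each corner has only one feasible action. Every $\mathbf f$ has positive probability, so $\mu>0$. That is, $w_{12}-w_1<w_2$. A small positive $\hat c_1$ and a value of $\hat c_2$ slightly above $w_{12}-w_1$ now satisfy (9). Both can be chosen in $(0,\eta/2)$ with $\hat c_i\ne\bar c_i$. ∎

## Appendix F

We keep the two-state channels and the notation of Appendix E.

*Verification of Example 4.12:* Take $\bar{\mathbf c}=(1/2,0)$ and $\hat{\mathbf c}=(0,1/2)$. In the usual state, consider the rule that codes whenever both queues are nonempty, and otherwise transmits only to prevent overflow. Its values, minus $W(0,0)$, are:

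| | $b_1=0$ | $b_1=1$ | $b_1=2$ |
|---|---|---|---|
| $b_2=2$ | $1+w_2$ | $1.5+w_2$ | $1.5+w_{12}$ |
| $b_2=1$ | $w_2$ | $1.5$ | $1.5+w_1$ |
| $b_2=0$ | $0$ | $w_1$ | $1.5+w_1$ |

Equation (2) at $\mathbf y=\mathbf 0$ fixes $W(0,0)$. Subtracting it from the other three equations gives
$$\begin{aligned}
w_1&=0.05+0.2375\,(2w_1-w_2+3),\\
w_2&=0.05+0.2375\,(2w_2-w_1+2.5),\\
w_{12}&=0.1+0.2375\,(w_{12}+4.5).
\end{aligned}$$
The solution has $w_1+w_2=225/122$, $w_1-w_2=19/46$ and $w_{12}=187/122$. Thus
$$1.12<w_1<1.13,\qquad0.71<w_2<0.72,\qquad1.53<w_{12}<1.54.$$

These bounds give $0.5<w_1<1.5<w_{12}$, $0<w_2<1$ and $w_{12}-w_2>0.5$. So every entry in the table attains the minimum in (3), and the rule is optimal. Finally, $w_{12}>1.5$ and $w_{12}-w_1<0.5<w_2$, which is (9). A small perturbation of the channels makes the instance regular. ∎

*Proof of Proposition 4.13:* Take $\tau=1$, $\eta=6$, $\xi_o=9$ and $\lambda=2(1-\beta)$, with $\beta>1/2$. Let $p_1=p_2=0$, $\bar{\mathbf c}=(\sqrt2-1,0)$ and $\hat{\mathbf c}=(0,2)$.

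Holding a symbol forever costs 2. Substitution in (2) and (3) shows that, in the usual state, $V(0,0)=0$, $V(0,1)=1$ and $V(1,0)=V(1,1)=\sqrt2$. As $\beta\to1$, $W$ tends to the same values. When both channels are rare, the objective in (3) therefore has these limits:

- at $\mathbf b=(1,0)$, it is $1$ for action 10 and $\sqrt2$ for action 00;
- at $\mathbf b=(1,1)$, it is $\sqrt2$ for action 00 and at least $2$ for either action with $a_1=1$.

A monotonic policy has $a_1=0$ at $(1,0)$ or $a_1=1$ at $(1,1)$. Its cost is at least the objective in (3) at its first action. In either case, the ratio of this lower bound to $V$ has limit at least $\sqrt2$. Fix $\beta$ close to 1, and then perturb to a regular instance with i.i.d. channels. ∎
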